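# The Shapes of Nested Restricted Quantifiers That Are Decidable over Every Decidable Quantifier-Free Language

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal X$ be a theory whose quantifier-free satisfiability problem is decidable, and extend its language with quantifiers over unknown finite sets. Cristiá and Rossi proved that conjunctions of such nested quantifiers are decidable if they have no $\forall\exists$ loop. We replace this hypothesis by a strictly weaker one, the emptiness of a *core* computable in polynomial time, and we also allow membership in sets and relations under the quantifiers. For conjunctions of prenex formulas the new condition is exact in the following sense. Fix a *shape*: the quantifier prefixes, the pairs of quantifiers that share an atom, and the positive membership atoms. If its core is empty, satisfiability is decidable for every $\mathcal X$. Otherwise it is undecidable already for linear integer arithmetic. Over that theory, satisfiability of formulas with an empty core is Tower-complete, whereas the loop-free case is elementary.

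## 1 Introduction

A restricted quantifier (RQ) is either universal (RUQ) or existential (REQ):

$$\forall x\in A:\phi \qquad\qquad \exists x\in A:\phi .$$

The finite set $A$ is its *domain* and $\phi$ is its *filter*. Domains are unknowns, so solving a formula means finding sets as well as elements.

System invariants often nest these quantifiers. Let $U$ be a set of users and $P$ a set of permissions, and let $\mathit{may}$ and $\mathit{senior}$ be formulas of a background theory $\mathcal X$. The following says that every user can be replaced by a senior one:

$$\forall x\in U\ \exists y\in U\ \forall p\in P:\ \mathit{senior}(y)\land(\mathit{may}(x,p)\to \mathit{may}(y,p)). \tag{1}$$

Cristiá and Rossi [6] gave a solver for nested RQ over any decidable quantifier-free language. Their strongest result, Theorem 6, covers conjunctions *free of $\forall\exists$ loops*. This means that one cannot return to a set by repeatedly passing from the domain of a RUQ to the domain of a REQ in its scope. Formula (1) has such a loop, and so does the encoding of $A=B$ by two $\forall\exists$ inclusions. Their theorem also excludes innermost filters that mention sets, a case they leave for future work.

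In this paper we allow such filters and determine which loops are harmful. We associate with each formula a set of argument positions, its *core*, and prove the following.

1. For every $\mathcal X$ with decidable quantifier-free satisfiability, formulas with an empty core are decidable. All their solutions can be represented by finitely many irreducible formulas (Theorem 2). This class contains the loop-free formulas and formula (1).
2. For conjunctions of prenex formulas, *every* shape with a nonempty core is undecidable over linear integer arithmetic (LIA). So no test that inspects only the shape can accept more (Theorems 3 and 4).
3. If $\mathcal X$ has an infinite domain and an elementary decision procedure, the empty-core class is Tower-complete, even with at most four nested RQ (Theorem 5).
4. Over LIA, a nonempty core is still decidable if each set has at most one position in it and the variables in these positions are compared only by constraints $\pm x\pm y\le c$ (Theorem 6).

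Section 2 defines the language, and Section 3 the core and the solver. Section 4 proves the first three results and Section 5 the fourth. Section 6 compares them with earlier work and credits the ideas we use. Section 7 concludes.

## 2 Formal Syntax and Semantics

Throughout, $\mathcal X$ is given by a structure with equality and domain $D$, together with a procedure $SAT_{\mathcal X}$ that decides satisfiability of quantifier-free formulas in that structure. We call our language $\mathcal L^{\in}_{RQ}$. It adds membership tests to the nested RQ of the language $\mathcal L_{RQ}$ of [6].

### 2.1 Syntax

An *$\mathcal X$-constraint* is a quantifier-free formula of $\mathcal X$, possibly preceded by unrestricted existential quantifiers. Usually it is just a literal. Every set variable has an arity $k\ge1$.

**Definition 1 (Formulas).** Formulas are generated by

$$\Phi::=\lambda\mid s\in A\mid s\notin A\mid\Phi\land\Phi\mid\Phi\lor\Phi\mid\forall v\in A:\Phi\mid\exists v\in A:\Phi .$$

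Here $\lambda$ is an $\mathcal X$-constraint and $A$ is a set variable of some arity $k$. Both $s$ and $v$ are $k$-tuples of element variables, and those in $v$ are distinct. The first three forms are the *leaves*, and $s\in A$ is a *positive membership leaf*. No variable is bound twice, or occurs both free and bound.

We identify a RQ with the tuple $v$ that it binds. In quantifier-free filters we use $\neg,\to,\leftrightarrow$ as abbreviations, pushing negations to the leaves. The *length* of a formula is its number of symbols, with tuples written out.

A set variable $A$ of arity $k$ has *columns* $A.1,\dots,A.k$. If $k=1$ we write $A$ for $A.1$.

### 2.2 Semantics

A *valuation* $\sigma$ maps free element variables to $D$, and set variables of arity $k$ to finite subsets of $D^k$. Truth is defined as usual, and a *solution* is a valuation that makes the formula true. The *values* of column $A.i$ are the $i$-th entries of the tuples in $\sigma(A)$.

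We write $\sigma'\subseteq\sigma$ if the two valuations agree on element variables and $\sigma'(A)\subseteq\sigma(A)$ for all $A$.

**Remark 1 (Translating $\mathcal L_{RQ}$).** The nested RQ of [6] have two further features. We eliminate them from the innermost quantifier outwards.

- A quantifier may bind a pattern $c$, built from variables $\vec x$ by a pairing function of $\mathcal X$. Bind one variable $v$ instead, replace each leaf $\lambda$ that mentions $\vec x$ by $\exists\vec x\,(v=c\land\lambda)$, and conjoin $\exists\vec x\,(v=c)$ to the filter.
- A domain may be $\varnothing$ or $\{t\sqcup A\}$, which denotes $\{t\}\cup A$. Rewrite $\forall x\in\{t\sqcup A\}:\phi(x)$ as $\phi(t)\land\forall x\in A:\phi(x)$, and a RUQ over $\varnothing$ as true. Treat REQ dually.

The translation may lengthen the formula exponentially. It puts a REQ over $B$ in the scope of a RUQ over $A$ only if the original had such a pair with domain variables $B$ and $A$.

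## 3 A Solver for $\mathcal L^{\in}_{RQ}$

### 3.1 The Core of a Formula

The loop in (1) is harmless for two reasons. Nothing forces $P$ to grow, and $x$ influences the choice of $y$ only through elements of $P$. Once $P$ is bounded, boundedly many witnesses $y$ suffice, and so $U$ can be bounded too. The core is what remains when this reasoning is repeated for as long as possible.

Write $u\prec v$ if the RQ $v$ lies in the scope of the RQ $u$. Two distinct RQ are *linked* if some leaf contains a variable of each.

**Definition 2 (Clusters).** Let $S$ be a set of columns. A RQ is *large* if some column of its domain is in $S$, and *small* otherwise. The *cluster* $C(v)$ of a large RQ $v$ is the least set that contains $v$ and every large $w\succ v$ linked to one of its members. A REQ is *fed* if it belongs to the cluster of a large RUQ.

These notions are all relative to $S$. A cluster $C(w)$ is connected by links and consists of large RQ $\succeq w$. Hence:

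> $(\ast)$ If $x\prec w$ are large, and some member of $C(x)$ belongs to $C(w)$ or is linked to a member of it, then $C(w)\subseteq C(x)$.

**Definition 3 (Core).** Let $F(S)$ be the least set $T$ of columns such that:

- **(F1)** all columns of the domain of a fed REQ are in $T$;
- **(F2)** if $s\in B$ is a positive membership leaf with $s_j=v_i$, where $v$ is a RUQ or a fed REQ with domain $A$, and $A.i\in T$, then $B.j\in T$.

Let $S_0$ be the set of all columns of $\Phi$, and put $S_{r+1}=F(S_r)$. The *core* of $\Phi$ is $\bigcap_r S_r$.

The operator $F$ is monotone, so the sets $S_r$ decrease. If $\Phi$ has length $n$, its core is $S_n$ and is a fixed point of $F$. Each round consists of graph searches, so the core is computable in polynomial time.

**Example 1.** In (1), both $x$ and $y$ are linked to $p$. For $S_0=\{U,P\}$ the REQ $y$ is fed, so $S_1=\{U\}$. Now $p$ is small and $C(x)=\{x\}$, so $S_2=\varnothing$. If we conjoin $\forall u\in U\,\exists q\in P:\mathit{may}(u,q)$, the core becomes $\{U,P\}$.

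**Example 2.** With a new set variable $Y$, the equation $A=\operatorname{dom}R$ can be written

$$(\forall (x,y)\in R: x\in A)\ \land\ (\forall a\in A\ \exists b\in Y:(a,b)\in R).$$

Here $S_1=\{Y,R.2\}$. Then $a$ is small, and $S_2=\varnothing$.

### 3.2 The Solver

Put $\exp_0(m)=m$ and $\exp_{i+1}(m)=2^{\exp_i(m)}$. Define

$$h_n(N)=n\bigl(1+N+\exp_n(N^n)^{2^n}\bigr),$$

and let $b(n)$ be the result of applying $h_n$ to $2$ a total of $n$ times.

On an input $\Phi$ of length $n$, the solver $SAT^{\in}_{RQ}$ does the following for every map $\kappa$ from the set variables of $\Phi$ to $\{0,\dots,b(n)^n\}$.

1. For each $A$, create a list $E_A$ of $\kappa(A)$ tuples of new variables.
2. Build $\Phi_\kappa$ by expanding each RUQ over $A$ into a conjunction over $E_A$, and each REQ into a disjunction. Replace $s\in A$ by $\bigvee_{e\in E_A}s=e$, and $s\notin A$ by the negation of this disjunction.
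3. Rename apart and drop the existential quantifiers of the $\mathcal X$-constraints in $\Phi_\kappa$, and call $SAT_{\mathcal X}$.
4. If $\Phi_\kappa$ is satisfiable, output
$$\Psi_\kappa=\Phi_\kappa\land\bigwedge_A\bigl(A=\{E_A\sqcup N_A\}\ \land\ \forall w_A\in N_A:\Phi^+_\kappa\bigr).$$

The $N_A$ are new set variables, and $\Phi_\kappa^+$ is $\Phi$ with every $B$ replaced by $\{E_B\sqcup N_B\}$. Thus an output has the irreducible form of [6, Section 3.3]. Besides its $\mathcal X$-part, it consists of equations for variables that occur nowhere else and of RUQ whose domains are variables.

## 4 Decidability of $\mathcal L^{\in}_{RQ}$ Formulas

We first show that all columns outside the core can be made small. From this we obtain the correctness of the solver. We then turn to nonempty cores and to complexity.

### 4.1 Small Solutions

For the next two lemmas, fix a formula $\Phi$ of length $n$, a set $S$ of columns and an integer $N\ge2$. Fix also a solution $\sigma$ in which every column outside $S$ has at most $N$ values. Put $K=\exp_n(N^n)$.

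An *assignment* to a set of RQ gives each of them a tuple from its domain under $\sigma$. For a subformula $\psi$, let $V_\psi$ be the set of RQ that have $\psi$ in their scope.

Call a REQ *detached* if it is large and not fed. For a detached $y$, let $\partial y$ be the set of large $u\prec y$ that are linked to a member of $C(y)$.

**Lemma 1.** *Let $y$ be detached, with domain $A$ and filter $\phi$.*

*(a) Every member of $\partial y$ is a detached REQ.*

*(b) For every assignment $\beta$ to $\partial y$ there is a set $R(y,\beta)\subseteq\sigma(A)$ of size at most $K$ with the following property. If an assignment to $\{u:u\prec y\}$ extends $\beta$ and makes $\exists y\in A:\phi$ true under $\sigma$, then $R(y,\beta)$ contains a witness.*

*Proof.* (a) Let $u\in\partial y$ be a RUQ or a fed REQ. In either case $u\in C(x)$ for some large RUQ $x\preceq u$. By $(\ast)$ we have $y\in C(x)$, so $y$ is fed, a contradiction.

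(b) Fix $\beta$, and let $\psi$ be a subformula of $\phi$. An assignment to $V_\psi$ that extends $\beta$ splits as $(\alpha,\beta,\gamma)$, where $\alpha$ covers $V_\psi\cap C(y)$ and $\gamma$ covers the remaining RQ. The *row* of $\psi$ at $\alpha$ is the function that sends $\gamma$ to the truth value of $\psi$ under $\sigma$ and $(\alpha,\beta,\gamma)$. Let $\rho(\psi)$ be the number of distinct rows. We bound it by induction on $\psi$.

- If $\psi$ is a leaf that mentions no member of $C(y)$, then $\rho(\psi)\le1$.
- Let $\psi$ be a leaf that mentions a member of $C(y)$. Every RQ it mentions lies on the path from the root to $\psi$, and so is comparable with $y$. If that RQ is large, it therefore belongs to $C(y)\cup\partial y$. So a row depends on $\gamma$ only through variables of small RQ. There are at most $n$ of these, each with at most $N$ values. Hence $\rho(\psi)\le2^{N^n}$.
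- If $\psi$ is $\psi_1\land\psi_2$ or $\psi_1\lor\psi_2$, then $\rho(\psi)\le\rho(\psi_1)\rho(\psi_2)$.
- If $\psi$ is $Qz\in B:\psi'$ with $z\notin C(y)$, its row at $\alpha$ is determined by the row of $\psi'$ at $\alpha$. Hence $\rho(\psi)\le\rho(\psi')$.
- If $\psi$ is $Qz\in B:\psi'$ with $z\in C(y)$, its row at $\alpha$ is determined by the set of rows of $\psi'$ at $\alpha[z\mapsto d]$, for $d\in\sigma(B)$. Hence $\rho(\psi)\le2^{\rho(\psi')}$.

Since $m^2\le2^m$ for $m\ge4$, a subformula of height $j$ has at most $\exp_{j+1}(N^n)$ rows. In particular $\rho(\phi)\le K$.

For $\phi$ itself, $\alpha$ assigns only $y$. Let $R(y,\beta)$ contain one element of $\sigma(A)$ for each row of $\phi$. Any witness can be replaced by the element with the same row. ∎

**Lemma 2.** *There is a solution $\sigma'\subseteq\sigma$ in which every column outside $F(S)$ has at most $h_n(N)$ values.*

*Proof.* For detached $y$ define, by recursion along $\prec$,

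$$W_y=\bigcup\{R(y,\beta):\ \beta(u)\in W_u\text{ for all }u\in\partial y\}.$$

This is well defined by Lemma 1(a). We have $|W_y|\le K\prod_{u\in\partial y}|W_u|$. By induction, $|W_y|\le K^{2^j}$ if $y$ lies in the scope of $j$ RQ.

Let $W\subseteq D$ consist of the values of the free element variables, the values of the columns outside $S$, and the entries of the tuples in all the $W_y$. Then $|W|\le h_n(N)$. Define $\sigma'\subseteq\sigma$ by

$$\sigma'(A)=\{a\in\sigma(A):\ a_i\in W\text{ whenever }A.i\notin F(S)\}.$$

It remains to show that $\sigma'$ is a solution. Call an assignment *admissible* if it takes each RQ into its domain under $\sigma'$, and each detached $y$ into $W_y$. We prove by induction on $\psi$ that an admissible assignment $\theta$ to $V_\psi$ that makes $\psi$ true under $\sigma$ also makes it true under $\sigma'$.

- *$\mathcal X$-constraints, $\land$ and $\lor$.* These cases are immediate.
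- *$s\notin B$, or a RUQ over $B$.* Use $\sigma'(B)\subseteq\sigma(B)$.
- *A fed or small REQ over $A$.* Here $\sigma'(A)=\sigma(A)$, by (F1) if the REQ is fed and by the choice of $W$ if it is small. So any witness extends $\theta$ admissibly.
- *A detached REQ $y$.* Let $\beta$ be the restriction of $\theta$ to $\partial y$. Lemma 1(b) gives a witness in $R(y,\beta)$, which is a subset of $W_y$ because $\theta$ is admissible. Its entries are in $W$, so it remains in the domain under $\sigma'$ and extends $\theta$ admissibly.
- *$s\in B$.* We must show that the value of $s_j$ is in $W$ whenever $B.j\notin F(S)$. This is clear if $s_j$ is free, or is bound by a small or detached REQ. Otherwise $s_j=v_i$, where $v$ is a RUQ or a fed REQ with some domain $A$. By (F2), $A.i\notin F(S)$. Since $\theta(v)\in\sigma'(A)$, its $i$-th entry is in $W$.

Taking $\psi=\Phi$ completes the proof. ∎

**Theorem 1 (Small solutions).** *Let $\Phi$ be any formula, of length $n$. For every solution $\sigma$ there is a solution $\sigma'\subseteq\sigma$ in which every column outside the core has at most $b(n)$ values.*

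*Proof.* No column lies outside $S_0$, so Lemma 2 applies with $S=S_0$ and $N=2$. Apply it successively to $S_0,\dots,S_{n-1}$. ∎

### 4.2 Soundness, Completeness and Termination

**Theorem 2 (Decision procedure).** *Let $\Phi$ have an empty core. Then $SAT^{\in}_{RQ}(\Phi)$ terminates, and each of its outputs is satisfiable. The solutions of $\Phi$ are exactly the restrictions of solutions of the outputs to the free variables of $\Phi$. In particular, $\Phi$ is satisfiable if and only if there is an output.*

*Proof.* There are finitely many maps $\kappa$, and $SAT_{\mathcal X}$ terminates. A solution of $\Phi_\kappa$ extends to a solution of $\Psi_\kappa$ by taking $N_A=\varnothing$ and letting $A$ be the set listed by $E_A$.

Consider any solution of $\Psi_\kappa$. If all the $N_A$ are empty, each $A$ is the set listed by $E_A$, and $\Phi_\kappa$ says that $\Phi$ holds. If some $N_A$ is nonempty, then $\Phi^+_\kappa$ holds, and so does $\Phi$.

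Conversely, let $\sigma$ solve $\Phi$, and take $\sigma'$ from Theorem 1. Since the core is empty, $|\sigma'(A)|\le b(n)^n$ for all $A$. Put $\kappa(A)=|\sigma'(A)|$, let $E_A$ list $\sigma'(A)$, and let $N_A=\sigma(A)$. Then $\Phi_\kappa$ holds because $\sigma'$ is a solution, and $\Phi^+_\kappa$ holds because $\sigma$ is. So $\Psi_\kappa$ is an output, and an extension of $\sigma$ solves it. ∎

We now check that this theorem covers the class of [6, Theorem 6]. Given a conjunction of nested RQ of $\mathcal L_{RQ}$, draw an edge $A\to B$ whenever some conjunct has a RUQ with domain variable $A$ before a REQ with domain variable $B$. A $\forall\exists$ loop in the sense of [6] is a cycle whose edges come from pairwise distinct conjuncts.

**Proposition 1.** *The translation of a conjunction free of $\forall\exists$ loops has an empty core.*

*Proof.* Suppose the graph has a cycle, and take a shortest one. Since it is not a $\forall\exists$ loop, two of its edges, $A\to B$ and $A'\to B'$, come from the same conjunct. Say the RUQ over $A$ comes no later than the one over $A'$. Then $A\to B'$ is also an edge, and it gives a shorter cycle. So the graph is acyclic.

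The translation has no membership leaves, so (F2) never applies. By (F1) and induction, every member of $S_r$ is the endpoint of a walk with $r$ edges. Hence $S_r$ is eventually empty. ∎

Formula (1) shows that the inclusion is strict, even within $\mathcal L_{RQ}$.

### 4.3 Nonempty Cores

As in [6], we now consider conjunctions of nested RQ:

$$\chi\ \land\ (\Pi_1:\mu_1)\land\dots\land(\Pi_m:\mu_m).\tag{2}$$

Each $\Pi_j$ is a nonempty string of RQ. The formulas $\chi$ and $\mu_j$ contain no RQ.

**Definition 4 (Shape).** The *shape* of (2) consists of the strings $\Pi_j$, the link relation, and the set of positive membership leaves of each $\mu_j$.

The core depends only on the shape. To show that every nonempty core can simulate a computation, we use Conway's arithmetic encoding of counter machines [5]. An additional step removes the congruences that it needs.

**Lemma 3.** *From a two-counter machine $M$ one can compute an integer $c_0$ and a Boolean combination $G(u,w)$ of linear inequalities with the following properties. $G$ is the graph of a partial function $g$ on $\mathbb Z$. All iterates $c_t=g^t(c_0)$ are defined. The set $O=\{c_t:t\ge0\}$ is finite if and only if $M$ halts when started with both counters zero.*

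*Proof.* Number the instructions $0,\dots,L-1$, with $0$ the initial one. If after $\tau$ steps the machine is at instruction $\ell$ with counters $i$ and $j$, encode this as $Lm+\ell$, where $m=2^i3^j5^\tau$. The initial code is $c_0=L$. Let a halting instruction leave the code unchanged. Because of the factor $5^\tau$, finitely many codes occur exactly when $M$ halts.

Put $p=6L$ and write a code as $pk+r$ with $0\le r<p$. The residue $r$ determines $\ell$ and $m\bmod 6$, and hence both zero tests. So it determines the next instruction, and the factor in $\{1,5,10,15,5/2,5/3\}$ by which $m$ is multiplied. The next code is therefore $a_rk+b_r$, for computable integers $a_r>0$ and $b_r\ge0$.

Choose a prime $q$ larger than $p$ and all the $a_r$. For $k\ge0$ and $0\le r<p$, split the step in two:

$$g(pk+r)=-1-(qk+r),\qquad g(-1-(qk+r))=a_rk+b_r .$$

The graph of $g$ is defined by the disjunction, over $0\le r<p$, of

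$$\bigl(u\ge0\land q(u-r)=p(-1-w-r)\bigr)\ \lor\ \bigl(u<0\land a_r(-1-u-r)=q(w-b_r)\bigr).$$

Indeed, $q$ is coprime to $p$ and to $a_r$. So the first equation forces $p\mid u-r$, and the second forces $q\mid -1-u-r$. ∎

**Theorem 3 (Undecidability).** *Let $\Sigma$ be a shape with a nonempty core. Satisfiability of formulas of shape $\Sigma$ over LIA is undecidable.*

*Proof.* Let $S$ be the core, so $F(S)=S\neq\varnothing$. Large RQ, clusters and fed REQ are taken relative to $S$. Given $M$, take $G,g,c_t,O$ from Lemma 3. We construct a formula of shape $\Sigma$ that is satisfiable exactly when $O$ is finite. This suffices, since the halting problem for two-counter machines is undecidable [11].

*Construction.* For each set variable that has a column in $S$, choose one such column. For a large RQ $v$, let $\hat v$ be its variable in the chosen column.

Call a large RUQ a *root* if it is not in the cluster of another large RUQ. Each cluster lies within one conjunct, whose RQ are linearly ordered by $\prec$. By $(\ast)$, the clusters of the roots are therefore disjoint, and they contain all fed REQ.

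For a root $x$, list $C(x)$ as $w_0=x,w_1,\dots,w_l$, so that each $w_i$ with $i\ge1$ is linked to some $u_i$ earlier in the list. This order need not agree with $\prec$. For $1\le i\le l$ define the *test*

$$e_i=\begin{cases}\hat u_i=\hat w_i&\text{if $u_i$ and $w_i$ are both RUQ or both REQ,}\\ G(\hat u_i,\hat w_i)&\text{if $u_i$ is a RUQ and $w_i$ is a REQ,}\\ G(\hat w_i,\hat u_i)&\text{if $u_i$ is a REQ and $w_i$ is a RUQ.}\end{cases}$$

Put

$$\delta_x=\bigwedge_{i:\ w_i\text{ is a REQ}}\bigl(e_1\land\dots\land e_{i-1}\to e_i\bigr).$$

Let $\mu_j$ be the conjunction of:

- $\delta_x$, for each root $x$ in $\Pi_j$;
- $y_1=\dots=y_k$, for each REQ $y=(y_1,\dots,y_k)$ in $\Pi_j$;
- the positive membership leaves that $\Sigma$ prescribes for $\mu_j$;
- a tautology $a\le a'\lor a'\le a$ for each linked pair in $\Pi_j$, where $a$ and $a'$ are variables of the two RQ.

Let $\chi$ state that a new variable $z$ and all free element variables of the $\mu_j$ equal $c_0$, and that $(z,\dots,z)\in A$ for every set variable $A$. The resulting formula has shape $\Sigma$.

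*If $O$ is finite, the formula is satisfiable.* Interpret every set variable of arity $k$ as $O^k$, and every free element variable as $c_0$. For a REQ in the cluster of a root $x$, choose the tuple whose entries all equal $g(\hat x)$. This is a legitimate choice because $x$ precedes the REQ and $g(O)\subseteq O$. For any other REQ choose $(c_0,\dots,c_0)$. Only the formulas $\delta_x$ need checking.

Put $d=g(\hat x)$. Call $w\in C(x)$ *correct* if it is a REQ with $\hat w=d$, or a RUQ with $g(\hat w)=d$. The root and all REQ of the cluster are correct. If $w_i$ is a RUQ, $u_i$ is correct and $e_i$ holds, then $w_i$ is correct. So if $e_1,\dots,e_{i-1}$ hold, then $w_0,\dots,w_{i-1}$ are correct, and in particular $u_i$ is. If $w_i$ is a REQ, it follows that $e_i$ holds. This proves $\delta_x$.

*If the formula is satisfiable, $O$ is finite.* Fix a solution. All its sets are nonempty, by $\chi$. We show by induction on $t$ that $c_t$ is a value of every column in $S$. For $t=0$ this follows from $\chi$.

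Assume it holds for $t$, and run through each $\Pi_j$ from left to right. For a large RUQ $v$, choose a tuple with $\hat v=c_t$. For a small RUQ choose any tuple of its domain, and for a REQ choose a witness. The resulting assignment $\theta_j$ satisfies $\mu_j$.

Let $x$ be a root in $\Pi_j$. We claim, by induction on $i$, that $e_i$ holds under $\theta_j$, and that $\hat w_i=c_{t+1}$ if $w_i$ is a REQ. By the choices made and the induction hypothesis, $\hat u_i$ equals $c_t$ if $u_i$ is a RUQ and $c_{t+1}$ if it is a REQ.

- If $w_i$ is a RUQ, then $\hat w_i=c_t$, so $e_i$ holds.
- If $w_i$ is a REQ, then $e_i$ holds by $\delta_x$, and it forces $\hat w_i=c_{t+1}$.

Consequently $\theta_j$ gives every fed REQ of $\Pi_j$ the tuple $(c_{t+1},\dots,c_{t+1})$.

Let $T$ be the set of columns that have $c_{t+1}$ as a value. We have just shown that $T$ satisfies (F1). For (F2), consider a leaf $s\in B$ of $\mu_j$ with $s_{i'}=v_i$, where $v$ has domain $A$ and $A.i\in T$. This leaf is a conjunct of $\mu_j$.

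- If $v$ is a fed REQ, then $\theta_j$ shows that $B.i'\in T$.
- If $v$ is a RUQ, run through $\Pi_j$ again, this time choosing a tuple with $v_i=c_{t+1}$. The filter holds, so again $B.i'\in T$.

Thus $T\supseteq F(S)=S$, which completes the induction. Since $S\neq\varnothing$ and the sets of a solution are finite, $O$ is finite. ∎

**Theorem 4 (Classification of shapes).** *For every shape $\Sigma$ the following are equivalent.*

1. *The core of $\Sigma$ is empty.*
2. *For every $\mathcal X$ with decidable quantifier-free satisfiability, satisfiability of formulas of shape $\Sigma$ over $\mathcal X$ is decidable.*
3. *Satisfiability of formulas of shape $\Sigma$ over LIA is decidable.*

*Proof.* The first statement implies the second by Theorem 2. The third is a special case of the second, and it implies the first by Theorem 3. ∎

If $\Sigma$ has unary domains and no membership leaves, the formulas built in Theorem 3 belong to $\mathcal L_{RQ}$. So the classification of these shapes also holds in the original language.

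### 4.4 Complexity

Tower is the class of problems decidable in time bounded by a tower of twos whose height is an elementary function of the input size. Completeness refers to elementary reductions [14].

**Theorem 5 (Complexity).** *Suppose that $D$ is infinite and that $SAT_{\mathcal X}$ runs in elementary time. Then satisfiability of formulas with an empty core is Tower-complete. Hardness holds with at most four nested RQ and no $\mathcal X$-constraints.*

*Proof.* The number $b(n)$ is bounded by a tower of height $O(n^2)$. The running time of the solver is elementary in $b(n)$ and the input size. This gives membership in Tower.

For hardness, put $t_0=2$ and $t_{i+1}=2^{t_i}$. We reduce from the following problem: given a tile system and $h$ in unary, can the $t_h\times t_h$ square be tiled with a prescribed corner tile? It is Tower-hard by the standard encoding of time-bounded Turing machines as tilings [8]. We build the sides of the square with nested binary counters, a technique that goes back to Stockmeyer [15].

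Write $R(s)$ for $s\in R$. Each level $i\le h$ has unary sets $A_i$ and $\mathit{Last}_i$, a binary set $\mathit{Next}_i$, and a free variable $f_i$. We enforce:

> $(P_i)$ There are $a_0=f_i,a_1,\dots,a_{t_i-1}$ in $A_i$ such that $\mathit{Last}_i(a_{t_i-1})$ holds and $\mathit{Next}_i(a_j,a_{j+1})$ holds for all $j<t_i-1$.

For level $0$, assert $A_0(f_0)\land A_0(l)\land \mathit{Next}_0(f_0,l)\land \mathit{Last}_0(l)$, with $l$ a free variable.

To pass from level $i$ to level $i+1$, drop the index $i$ and mark level $i+1$ by a prime. Introduce new set variables $\mathit{Bit}$, $\mathit{Car}$ (carry) and $\mathit{Agr}$ (agreement). With $\oplus$ denoting exclusive or, abbreviate

$$\begin{aligned}\mathit{out}(x,z)&:=\mathit{Car}(x,z)\land \mathit{Bit}(x,z),\\ \mathit{inc}(x,y,z)&:=\mathit{Bit}(y,z)\leftrightarrow(\mathit{Bit}(x,z)\oplus \mathit{Car}(x,z)).\end{aligned}$$

Assert the following.

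**(H1)** $A'(f')\land\forall z\in A:\neg \mathit{Bit}(f',z)$.

**(H2)** For all $x\in A'$ and $z,w\in A$:

- $\mathit{Car}(x,f)$;
- $\mathit{Next}(z,w)\to(\mathit{Car}(x,w)\leftrightarrow \mathit{out}(x,z))$;
- $\mathit{Last}(z)\to(\mathit{Last}'(x)\leftrightarrow \mathit{out}(x,z))$.

**(H3)** $\forall x\in A'\ \exists y\in A'\ \forall z\in A:\mathit{inc}(x,y,z)$.

**(H4)** For all $x,y\in A'$ and $z,w\in A$:

- $\mathit{Agr}(x,y,f)$;
- $\mathit{Agr}(x,y,z)\land \mathit{inc}(x,y,z)\land \mathit{Next}(z,w)\to \mathit{Agr}(x,y,w)$;
- $\mathit{Agr}(x,y,z)\land \mathit{inc}(x,y,z)\land \mathit{Last}(z)\land\neg \mathit{Last}'(x)\to \mathit{Next}'(x,y)$.

Assume $(P_i)$. Give each $x\in A'$ the number whose $j$-th bit is $\mathit{Bit}(x,a_j)$, for $j<t_i$. By (H2), $\mathit{Car}(x,a_j)$ says that all bits of $x$ below position $j$ are $1$, and $\mathit{Last}'(x)$ says that the number of $x$ is $t_{i+1}-1$. By (H1) and (H3), there are elements $x_0=f',x_1,\dots,x_{t_{i+1}-1}$ such that $x_j$ has number $j$, and consecutive ones satisfy $\mathit{inc}$ for all $z\in A$. Applying (H4) along $a_0,\dots,a_{t_i-1}$ gives $\mathit{Next}'(x_j,x_{j+1})$. This proves $(P_{i+1})$.

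These constraints have a *standard* solution, obtained by identifying natural numbers with distinct elements of $D$. Take $A_i=\{0,\dots,t_i-1\}$ with its first element, last element and successor relation. Let $\mathit{Bit}$ and $\mathit{Car}$ have the meanings above. Let $\mathit{Agr}(x,y,z)$ say that $y$ and $x+1$ agree on the bits below position $z$.

Now introduce a binary set variable for each tile. Using three RUQ over $A_h$, require that each pair carries exactly one tile, and that the tiles match whenever one coordinate moves along $\mathit{Next}_h$. Put the corner tile on $(f_h,f_h)$. By $(P_h)$, any solution yields a tiling. Conversely, any tiling extends the standard solution.

It remains to compute the core. No $A_i$ occurs in a positive membership leaf with a bound variable, so $A_i$ can enter $F(S)$ only through (F1). No REQ ranges over $A_0$. The only REQ over $A_{i+1}$ is the $y$ of (H3), which is linked only to $z$, so it is fed only if $A_i\in S$. Hence $A_i\notin S_r$ for $r>i$. Relative to $S_{h+1}$ all RQ are therefore small, and $S_{h+2}=\varnothing$. ∎

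**Remark 2.** Satisfiable loop-free formulas have solutions of elementary size. To see this, fix Skolem functions for a solution of the translated formula, of length $n$. Process the sets in a topological order of the graph of Proposition 1, keeping in each set only the witnesses for elements kept earlier. Each step raises a size bound $N\ge1$ to at most $nN^n$. So the loop-free class over LIA is decidable in elementary time, and by Theorem 5 the empty-core class has no elementary reduction to it.

## 5 Difference Constraints Inside the Core

To go beyond Theorem 4 one must use information that the shape omits. Theorem 1 helps here, since it bounds everything outside the core of an arbitrary formula. Call $v_i$ a *core variable* if $v$ is a RQ over $A$ and $A.i$ is in the core.

**Theorem 6 (Cores with difference constraints).** *Over LIA, satisfiability is decidable for formulas that meet these conditions:*

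1. *every $\mathcal X$-constraint is a linear inequality;*
2. *every set variable has at most one column in the core;*
3. *every inequality with two or more distinct core variables has the form $\pm x\pm y\le c$, with $c\in\mathbb Z$.*

*Proof.* By Theorem 1 we may assume that all values of the columns outside the core are named by a list $Z$ of $n\,b(n)$ new free variables.

For a set variable of arity $k$ with no core column, try every subset of $Z^k$ and expand as in the solver. For a set variable $A$ with a core column, say the last one, write

$$A=\bigcup_{e\in Z^{k-1}}\{e\}\times A_e$$

with new unary sets $A_e$. A RQ over $A$ becomes a conjunction or disjunction of RQ over the $A_e$. A leaf $(s,x)\in A$ becomes $\bigvee_e(s=e\land x\in A_e)$, and $(s,x)\notin A$ becomes the negation of this. We are left with finitely many formulas in which all sets are unary and only copies of core variables are bound.

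An inequality with at most one bound variable now has the form $\pm ax\le t$ with $a>0$, or the form $0\le t$, where $t$ contains only free variables. In the second case put $a=1$. Introduce a free variable $q$, defined by $aq\le t<a(q+1)$, and replace the inequality by $\pm x\le q$ or $0\le q$ respectively.

The formula becomes $\eta\land\Theta$, where $\eta$ collects these definitions. Every leaf of $\Theta$ is a unary membership literal, an inequality $0\le q$, or an inequality $\pm x\pm y\le c$.

Represent each integer by its sign and absolute value, and each set by two finite subsets of $\mathbb N$. Fix the signs of the free element variables. The statement that some finite sets satisfy $\Theta$ is then a formula of weak monadic second-order logic over $(\mathbb N,+1)$.

By Büchi's theorem [3], one can compute a finite automaton that accepts its satisfying tuples, written in unary on parallel tracks. Each entry of a tuple is the number of ones on its track. The letter counts of a regular language form an effectively semilinear set [13], so these tuples are effectively definable in Presburger arithmetic. Conjoin this definition with $\eta$ and decide the resulting Presburger formula. ∎

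**Example 3.** The formula

$$p\in A\ \land\ \forall x\in A\ \exists y\in A:(x=p+3q\ \lor\ y=x+2)$$

has core $\{A\}$. It falls under Theorem 6 once each equation is written as two inequalities. A suitable $A$ exists exactly when $q$ is even and nonnegative, and it must then have at least $3q/2+1$ elements.

## 6 Discussion and Related Work

The closest work is that of Cristiá and Rossi [6]. From it we take the setting, the irreducible form, and the view of a loop as one quantifier feeding another. Their test examines only the prefixes and is a sufficient condition. Ours also examines links and membership leaves, and is exact at that level of detail.

Restricted quantifiers have a long history in computable set theory, for example in [2, 4]. The fragments studied there concern pure sets and limit quantifier alternation. Our sets contain tuples from a background theory, and we do not treat sets of sets.

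In SMT, Mohamed et al. [12] decide constraints over finite relations with equality, membership, union, intersection, difference, product, and filters whose predicates contain no set terms. They note that their calculus does not decide the loop-free $\forall\exists$ fragment. Each of their operators is definable by RUQ and membership leaves. For instance, $C=A\times B$ is

$$(\forall x\in A\ \forall y\in B:(x,y)\in C)\ \land\ (\forall(u,v)\in C:u\in A\land v\in B).$$

A set disequality needs only outermost REQ. No REQ is then fed, so these constraints have an empty core.

Our definition of the core builds on three known ideas.

1. *Stratification.* Bounding sorts one after another along an acyclic graph underlies the many-sorted fragments of Abadi, Rabinovich and Sagiv [1]. A similar condition gives finite instantiation in the work of Ge and de Moura [10]. Formula (1) is not stratified.

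2. *Separation of variables.* Sturm, Voigt and Weidenbach [16] showed that alternation is harmless when universal and existential variables share no atoms. Voigt [17] extended this to the fragment GBSR, and the rows of Lemma 1 are a variant of his fingerprints.

   In GBSR, the atoms split into classes that share no universal variable, and within each class the existential variables are quantified before the universal ones. Read such a sentence over one unary domain, with its relation symbols as set variables. A chain of links from a RUQ to the first REQ on the chain stays within one class, so no REQ is fed. Thus GBSR sentences have $S_1=\varnothing$.

   Formula (1) is not in GBSR, because $x$ and $y$ are connected through $p$. Moreover, GBSR is elementary for any fixed number of alternations [17], in contrast with Theorem 5.

3. *Weak acyclicity.* The distinction between creating a value in a column (F1) and copying one (F2) comes from the chase termination condition of Fagin et al. [9].

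What we add is the fixed point in which these ideas interact, and the proof that it is exact. Bounding a set removes quantifiers from clusters. This separates further quantifiers, which in turn bounds further sets. Theorem 3 shows that whatever survives this process can simulate a counter machine.

Elad and Shoham [7] allow self-loops on one ordered sort of an otherwise stratified formula. Apart from the order axioms, they allow one variable of that sort, and their models may be infinite. Their results and ours are incomparable. The first step of Theorem 6, which grounds the bounded part and leaves unary predicates, parallels a reduction in their work. The second step is classical automata theory.

## 7 Final Remarks

The absence of $\forall\exists$ loops can be weakened to the emptiness of the core, over every decidable quantifier-free language and with membership allowed in filters. For conjunctions of prenex formulas, this identifies exactly the shapes that are decidable over all such languages.

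The classification concerns shapes. A nonempty core does not rule out decidability for a particular theory or for filters of a special form, as Theorem 6 illustrates. Finding the exact boundary when the Boolean structure of the filters is also fixed remains open.

Our solver enumerates bounded instances and has not been implemented. We do not claim that the rewriting system of [6] terminates on the larger class.
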